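\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Kol}{Kol}

\title{Inference for Causal State-Dependent Local Projections:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
David, Giacomini, Jiao, and Wang (2026) justify pointwise and uniform inference
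for a sieve estimator of state-dependent impulse responses in micro-macro
panels. Their uniform result rests on a high-dimensional Gaussian coupling built
from blocking, a Nagaev-type tail inequality, and Strassen's theorem. We give a
short, self-contained proof of both of their main theorems that uses none of
these tools. Their assumptions already bound the envelope of the studentized
score and keep the grid of states polynomial in size, so one Taylor expansion
along a Gaussian interpolation is enough. The same calculation yields the
pointwise limit and validates the simulated critical value. The proof needs
weaker hypotheses than the original, and it reduces the bias terms by the square
root of the sieve dimension.
\end{abstract}

\section{Introduction}

Conclusions drawn from state-dependent local projections (LPs) often concern the
shape of a whole response function, and so they call for a confidence band that
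holds at all states at once. \citet{DGJW}, henceforth DGJW, supply such a band
for panels exposed to a common shock, where the rate of convergence may change
from state to state. Their Theorem~1 covers a fixed state, and their Theorem~2,
the harder result, covers the entire state space. The procedure is simple, but
its justification, the only one we know of, fills an Online Appendix and a
separate Technical Note. It splits time into big and small blocks, applies a tail
inequality of \citet{ZW17} and two comparison theorems of \citet{CCK16}, restores
the omitted blocks through an auxiliary Gaussian time series, and finishes with
Strassen's theorem and Dudley's entropy bound.

This paper proves both theorems directly. The argument is shorter for three
reasons.

First, the Gaussian approximation is easier than it looks. DGJW's dependence
condition has the supremum over states \emph{inside} the moment norm, so it
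controls the envelope of the studentized score. Their rate conditions also force
the grid of states to have polynomially many points. A crude bound in the maximum
norm therefore loses only powers of $\log T$, and any polynomial gain in $T$
absorbs this loss. Such a bound follows from a single interpolation between the
score sum and its final Gaussian target, with no blocks and no coupling.

Second, this calculation can be reused. In dimension one it is the pointwise
central limit theorem. Applied to a Gaussian vector, it justifies the simulated
critical value, a step that DGJW state in a remark. All the processes involved
are linear in a finite-dimensional vector, so the Cauchy--Schwarz inequality
carries the results from the grid to the continuum.

Third, positivity replaces much of the matrix bookkeeping. Least squares is a
contraction, which bounds the sieve bias in one line. The Bartlett covariance
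estimator is a sum of squares, which bounds the effect of estimated residuals
without a lag-by-lag expansion.

The techniques we combine are established ones. Closest to our Gaussian step are
\citet[Theorem~3.4]{Rollin13} and \citet[Proposition~3.1]{ZC14}, who join
Slepian's interpolation to Stein's argument for locally dependent sums. The
smooth maximum comes from \citet{Chatterjee05} and \citet{CCK13}, and the
anti-concentration and Gaussian comparison arguments from \citet{CCK15}. The
dependence measure is that of \citet{Wu05}, and the finite-memory approximation
is standard \citep[e.g.][]{ZW17}. We control its error by Nemirovski's smoothing
argument \citep[see][]{DGVW10}. The bias bound follows \citet{Newey97}, and the
covariance bounds draw on \citet{NW87} and \citet{LW10}. Our contribution is to
show that the most elementary form of each idea suffices here. We prove each in
that form and import only textbook facts.

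A separate literature seeks sharp rates of Gaussian approximation. For example,
\citet{JPW26} reach the optimal rate under moments of logarithmically growing
order, which DGJW do not assume. Coverage requires no such precision, and we do
not reprove DGJW's auxiliary coupling rate (their Theorem~A.4).

Section~\ref{sec:estimation} states the two theorems and checks that they contain
those of DGJW, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:tech} proves three lemmas, from which
Appendix~\ref{app:proofs} derives the theorems.

\section{Estimation and Inference}\label{sec:estimation}

The horizon $h$ is fixed and mostly suppressed, $n=T-h$, and limits are taken as
$N,T\to\infty$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for
the largest absolute entry of a vector or matrix, $\|\cdot\|$ for the operator
norm, and $\|\cdot\|_r$ for the $L^r$ norm. The constants $c,C>0$ and
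$\rho\in(0,1)$, and those implicit in $\lesssim$, do not depend on the sample
size.

\subsection{Sieve Estimator}

The LP for outcome $Y$, aggregate shock $X$, state $Z$, and a fixed number of
controls $W$ is
\[
Y_{i,t+h}=g(Z_{i,t-1})X_t+W_{i,t-1}^\top\gamma+u_{i,t+h},
\qquad i\le N,\quad t\le n.
\]
States lie in a compact interval $\cZ$, and $g$ is the causal response under
DGJW's identifying assumptions. Write $g(z)=\phi(z)^\top b+R(z)$ for a basis
$\phi:\cZ\to\R^J$, which is deterministic as in DGJW's theory.

Stack $\phi(Z_{i,t-1})^\top$, $W_{i,t-1}^\top$, $R(Z_{i,t-1})$, and $u_{i,t+h}$
over $i$ to form $\Phi_t$, $\mathbf W_t$, $R_t$, and $u_t$. Least squares on
$D_t=(X_t\Phi_t,\mathbf W_t)$ gives the estimator
$\widehat\theta=(\widehat b,\widehat\gamma)$ of $\theta=(b,\gamma)$, the residual
vectors $\widehat u_t$, and $\widehat g(z)=\phi(z)^\top\widehat b$. Put
$\widehat A=(Nn)^{-1}\sum_{t=1}^nD_t^\top D_t$ and $A=\E\widehat A$, and
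partition both conformably with $\theta$.

\subsection{Inference}

Let $\widehat\Pi=\widehat A_{12}\widehat A_{22}^{-1}$,
$\widehat B=(\widehat A_{11}-\widehat\Pi\widehat A_{21})^{-1}$, and
$\widehat s_t=N^{-1/2}(I,-\widehat\Pi)D_t^\top\widehat u_t$. With Bartlett
weights $w_k=(1-|k|/(L+1))_+$, define
\[
\widehat\Omega=\frac1n\sum_{t,r=1}^nw_{t-r}\widehat s_t\widehat s_r^\top,
\qquad
\widehat V=\widehat B\widehat\Omega\widehat B,
\qquad
\widehat\sigma^2(z)=\phi(z)^\top\widehat V\phi(z).
\]
The pointwise interval and the uniform band are
\[
\mathcal I(z)=\Bigl[\widehat g(z)\pm z_{1-\alpha/2}\,
\widehat\sigma(z)/\sqrt{Nn}\Bigr],
\qquad
\mathcal C(z)=\Bigl[\widehat g(z)\pm\widehat c\;
\widehat\sigma(z)/\sqrt{Nn}\Bigr].
\]
Here $z_{1-\alpha/2}$ is the normal quantile, and $\widehat c$ is the
$(1-\alpha)$ quantile, given the data, of
\[
M^*=\sup_{z\in\cZ_G}
\frac{|\phi(z)^\top\widehat V^{1/2}\cN_J|}{\widehat\sigma(z)},
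\]
where $\cZ_G\subseteq\cZ$ is a grid and $\cN_J\sim\cN(0,I_J)$ is independent of
the data. One may equally use the empirical quantile from a number of draws that
tends to infinity.

\subsection{Asymptotic Properties}

The population scores are $s_t=N^{-1/2}X_t\Phi_t^\top u_t$ and
$q_t=N^{-1/2}\mathbf W_t^\top u_t$. Define
\begin{gather*}
\Gamma(k)=\E[s_ks_0^\top],\qquad
\Omega=\sum_{k\in\mathbb Z}\Gamma(k),\qquad
\chi=1\vee\|\Omega\|,\qquad
V=A_{11}^{-1}\Omega A_{11}^{-1},\\
\sigma^2(z)=\phi(z)^\top V\phi(z),\qquad
\psi(z)=\frac{A_{11}^{-1}\phi(z)}{\sigma(z)},\qquad
\mathbb T(z)=\frac{\sqrt{Nn}\{\widehat g(z)-g(z)\}}{\sigma(z)}.
\end{gather*}
Our $V$ and $\sigma$ are DGJW's starred quantities. Also let
$S_t=\Phi_t^\top\Phi_t/N$, $Q=\E S_t$, $\ell_J=1\vee\log J$, and
\[
\bar r=\sqrt{\frac{\ell_J}{T}}+\sqrt{\frac{J\ell_J}{NT}}+\frac{J\ell_J}{NT},
\qquad
\bar a=\bar r+\frac JT.
\]

Let $\zeta_t$, i.i.d.\ over $t$, collect all primitive innovations of date $t$.
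It includes an aggregate innovation $\xi_t$ and unit-level innovations
$\varepsilon_{it}$, which are mutually independent. We call a process
\emph{causal} if its date-$t$ value is a time-invariant function of
$(\zeta_s)_{s\le t}$. A superscript $(i)$ means that $\zeta_i$ has been replaced
by an independent copy.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Sampling)} $X_t$ is causal, and $(Z_{it},W_{it})$ is a
time-invariant function of $(\varepsilon_{is},\xi_s)_{s\le t}$, with
$\|W_{it}\|_4\le C$ and $\|W_{ik}-W_{ik}^{(0)}\|_4\le C\rho^k$. These variables
are adapted to a filtration for which $\E[X_t\mid\mathcal F_{t-1}]=0$,
$\E[X_t^2\mid\mathcal F_{t-1}]\ge c$, and $\E[X_t^4\mid\mathcal F_{t-1}]\le C$.
\item \textbf{(Scores)} $s_t$ and $q_t$ are centered and stationary, $s_{t-h}$ is
causal, $\lambda_{\min}(\Omega)\ge c$, and
$\sum_k(\|\Gamma(k)\|+\|\E[q_kq_0^\top]\|)\le C\chi$.
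\item \textbf{(Sieve and design)} $\sup_z|R(z)|\le CJ^{-\kappa}$ and
$\sup_z|\phi(z)|\le C\sqrt J$. The eigenvalues of $Q$ and $A_{22}$ lie in
$[c,C]$, $\|\E[\phi(Z_{it})\phi(Z_{it})^\top\mid(\xi_s)_{s\le t}]\|\le C$, and
$\|\widehat A_{11}-A_{11}\|=O_p(\bar r)$.
\item \textbf{(Growth)} $J/N\to0$ and $J/T\to0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Pointwise inference]\label{thm:point}
Under Assumption~\ref{ass},
\[
|\widehat b-b|=O_p\bigl(J^{-\kappa}+\sqrt{J\chi/(NT)}\bigr).
\]
Fix $z\in\cZ$, let $L_J$ be a Lipschitz constant of $\phi$, and put
$d_J=1+\log(1+L_J)$. Suppose also that
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $\sup_{|v|=1}\|v^\top\Omega^{-1/2}s_0\|_4\le C$, and
$\max_j\|s_{k-h,j}-s_{k-h,j}^{(0)}\|_4\le C\sqrt\chi\,L_J\rho^k$ for $k\ge0$;
\item $\{\sqrt{NT}J^{1/2-\kappa}+\bar a\sqrt{J\chi}\,|\phi(z)|\}/\sigma(z)\to0$;
\item $L\to\infty$, $J^2d_J^4L/T\to0$, $\sqrt{NT/\chi}\,J^{-\kappa}\to0$,
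$\sigma^2(z)\ge c\chi|\phi(z)|^2$, and\\
$\lim_{K\to\infty}\sup_{J,N}\chi^{-1}\sum_{|k|>K}\|\Gamma(k)\|=0$.
\end{enumerate}
Then $\sqrt{Nn}\{\widehat g(z)-g(z)\}/\widehat\sigma(z)\Rightarrow\cN(0,1)$, and
hence $\P\{g(z)\in\mathcal I(z)\}\to1-\alpha$.
\end{theorem}

For the uniform result, let $\cZ_T$ be a deterministic $\varepsilon_T$-net of
$\cZ$ with $K_T$ points. Put $\ell=1\vee\log(2K_T)$, and let $L_\psi$ be the
Lipschitz constant of $\psi$.

\begin{theorem}[Uniform inference]\label{thm:unif}
Under Assumption~\ref{ass},
\[
\sup_{z\in\cZ}|\widehat g(z)-g(z)|
=O_p\bigl(J^{1/2-\kappa}+J\sqrt{\chi/(NT)}\bigr).
\]
Suppose also that
\begin{enumerate}[label=\textup{(U\arabic*)}]
\item $\inf_z|\phi(z)|\ge c$;
\item for a fixed $a>0$ and some $\Lambda=\Lambda_T\ge1$ with
$\ell\Lambda=T^{o(1)}$,
\[
\sum_{k\ge m}\Bigl\|\sup_{z\in\cZ}
\bigl|\psi(z)^\top(s_{k-h}-s_{k-h}^{(0)})\bigr|\Bigr\|_3
\le\Lambda(m+1)^{-a},\qquad m\ge0;
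\]
\item $\sqrt\ell\,\{\bar a\sqrt{J\chi}+\sqrt{NT}J^{-\kappa}
+L_\psi\varepsilon_T\sqrt{J\chi}\}\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:GA}
\sup_{x\in\R}\Bigl|\P\Bigl(\sup_{z\in\cZ}|\mathbb T(z)|\le x\Bigr)
-\P\Bigl(\sup_{z\in\cZ}|\psi(z)^\top\Omega^{1/2}\cN_J|\le x\Bigr)\Bigr|\to0.
\end{equation}
Let $\cZ_G$ be any $\varepsilon_T$-net, such as $\cZ_T$ or $\cZ$ itself. If
moreover
\begin{equation}\tag{U4}
\ell^2\sup_{z,z'\in\cZ}
\frac{|\phi(z)^\top(\widehat V-V)\phi(z')|}{\sigma(z)\sigma(z')}\to_p0,
\end{equation}
then $\P\{g(z)\in\mathcal C(z)\text{ for all }z\in\cZ\}\to1-\alpha$.
\end{theorem}

\begin{remark}[The theorems of DGJW follow]
Assumption~\ref{ass} is extracted from DGJW's Assumptions 1, 2, and A.1. It
spells out two properties that they use as part of those assumptions: the
approximation bound $J^{-\kappa}$ and the causal representation of the score.

Condition (P1) is in their Assumption A.1(2), because their inference results
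take the moment exponent $q_0>4$ and $h$ is fixed. Condition (P2) follows from
the conditions of their Theorem~A.1, which has $J^{1-\kappa}$ in place of
$J^{1/2-\kappa}$. The conditions in (P3) are among those of their Theorem~A.2.

Their (U-Norm) gives $|A_{11}^{-1}\phi(z)|\ge c$, hence (U1). Their (U-FD) gives
the inequality in (U2) with $\Lambda=O(1)$, in $L^{q_0}$ and for some
$a>1/2-1/q_0$. Their moment-exponent condition reads
$K_T^{1/q_0}\ell=o(k_T^{1/2-1/q_0})$, where $k_T\le n$ is the number of blocks.
It forces $\ell=O(\log T)$, which completes (U2). Their (U-Growth) implies (U3)
term by term, and (U4) is their (U-Feasible). Finally, our bias terms
$J^{-\kappa}$ and $J^{1/2-\kappa}$ are smaller than their $J^{1/2-\kappa}$ and
$J^{1-\kappa}$, and the other conclusions are the same.
\end{remark}

\begin{remark}[What is gained]
DGJW's spline example has $N\asymp T$, $\chi=O(1)$, $L_\psi\lesssim J$,
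$\varepsilon_T=J^{-3}$, and $J\asymp(NT)^\nu$. There (U3) holds for
$1/(2\kappa)<\nu<1/3$, so the smoothness needed for \eqref{eq:GA} falls from
$\kappa>2$ to $\kappa>3/2$. Condition (U2) lets the envelope grow, for instance
like a power of $\log J$. For covariance estimation we need neither
$LJ/\sqrt T\to0$ nor the localization and design-moment conditions invoked within
DGJW's proof.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Once the envelope of the studentized score is controlled, uniform inference for
state-dependent LPs takes little more than a scalar central limit theorem. Both
follow from a linear expansion of the estimator and one Gaussian interpolation.
As in DGJW, the Gram concentration in Assumption~\ref{ass}(iii) and conditions
(U2) and (U4) remain high-level hypotheses, and a data-driven choice of $J$ is
not covered.

\appendix

\section{Technical Details}\label{app:tech}

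For a square-integrable function $Y$ of the innovations, let
\[
\cP_iY=\E[Y\mid(\zeta_s)_{s\ge i}]-\E[Y\mid(\zeta_s)_{s>i}]
=\E[Y-Y^{(i)}\mid(\zeta_s)_{s\ge i}].
\]
These terms are orthogonal and sum to $Y-\E Y$. By Jensen's inequality, the $L^r$
norm of any norm of $\cP_iY$ is at most the same quantity for $Y-Y^{(i)}$. For a
centered causal process,
\begin{equation}\label{eq:proj}
x_t=\sum_{k\ge0}\cP_{t-k}x_t,
\end{equation}
and for each $k$ the sequence $(\cP_{t-k}x_t)_t$ consists of martingale
differences in reversed time. Scalar martingale differences satisfy
$\|\sum_td_t\|_r^2\lesssim\sum_t\|d_t\|_r^2$, by orthogonality for $r=2$ and by
Burkholder's inequality for $r=4$. For scalar $x_t$ and constants $c_t$, summing
over $k$ gives
\begin{equation}\label{eq:moment}
\Bigl\|\sum_tc_tx_t\Bigr\|_r\lesssim
\Bigl(\sum_tc_t^2\Bigr)^{1/2}\sum_{k\ge0}\|x_k-x_k^{(0)}\|_r,
\qquad r\in\{2,4\}.
\end{equation}

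\subsection{Linear Expansion}

Let $U=n^{-1/2}\sum_{t=1}^ns_t$ and $U^W=n^{-1/2}\sum_{t=1}^nq_t$.
Assumption~\ref{ass}(ii) gives $\E|U|^2\lesssim J\chi$ and
$\E|U^W|^2\lesssim\chi$.

\begin{lemma}[Expansion of the estimator]\label{lem:lin}
Under Assumption~\ref{ass}, the eigenvalues of $A$ are bounded away from zero and
infinity, $\|\widehat A-A\|\to_p0$,
$\|\widehat A_{12}\|+\|\widehat\Pi\|=O_p(\sqrt{J/T})$, and
\[
|\widehat\theta-\theta|=O_p\bigl(J^{-\kappa}+\sqrt{J\chi/(NT)}\bigr).
\]
Moreover, with an $O_p(1)$ factor that does not depend on $z$,
\begin{equation}\label{eq:lin}
|\mathbb T(z)-\psi(z)^\top U|\le O_p(1)\,
\frac{|\phi(z)|\,\bar a\sqrt{J\chi}+(1+|\phi(z)|)\sqrt{NT}J^{-\kappa}}{\sigma(z)}.
\end{equation}
\end{lemma}

\begin{proof}
The block $\widehat A_{12}$ averages the martingale differences
$X_t\Phi_t^\top\mathbf W_t/N$, whose squared Frobenius norms have mean $O(J)$.
Hence $A_{12}=0$ and $\|\widehat A_{12}\|=O_p(\sqrt{J/T})$. Applying
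\eqref{eq:moment} with $r=2$ to the centered entries of
$\mathbf W_t^\top\mathbf W_t/N$ gives $\|\widehat A_{22}-A_{22}\|=O_p(T^{-1/2})$.
Also $\bar r\to0$, and $A_{11}=\E[\E[X_t^2\mid\mathcal F_{t-1}]S_t]$ lies between
two positive multiples of $Q$. This proves the claims about the matrices, and
shows that $\|\widehat A^{-1}\|=O_p(1)$.

The error $\widehat\theta-\theta$ is the sum of the coefficients from regressing
$X_tR_t$ and $u_t$ on $D_t$. Call the first $\theta_R$. Fitted values have no
larger norm than the regressand, so
\[
\theta_R^\top\widehat A\,\theta_R\le\frac1{Nn}\sum_tX_t^2|R_t|^2
=O_p(J^{-2\kappa}),
\qquad\text{and}\qquad|\theta_R|=O_p(J^{-\kappa}).
\]
Write the second as $(\beta_1,\beta_2)/\sqrt{Nn}$. It solves
$\widehat A(\beta_1,\beta_2)=(U,U^W)$, so
$|\beta_1|+|\beta_2|=O_p(\sqrt{J\chi})$, and the rate follows. Eliminating
$\beta_2$ gives
\[
A_{11}\beta_1-U=(A_{11}-\widehat A_{11})\beta_1
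-\widehat\Pi(U^W-\widehat A_{21}\beta_1),
\]
whose norm is $O_p\{(\bar r+T^{-1/2}+J/T)\sqrt{J\chi}\}=O_p(\bar a\sqrt{J\chi})$.
Thus $e=\sqrt{Nn}A_{11}(\widehat b-b)-U$ has norm
$O_p(\bar a\sqrt{J\chi}+\sqrt{NT}J^{-\kappa})$. The identity
$\mathbb T(z)-\psi(z)^\top U=\psi(z)^\top e-\sqrt{Nn}R(z)/\sigma(z)$ now yields
\eqref{eq:lin}.
\end{proof}

\subsection{Gaussian Approximation}

In this subsection $G\sim\cN(0,\Sigma)$ is a vector in $\R^p$ with unit
variances, $M=|G|_\infty$, and $\ell=1\vee\log(2p)$. All objects may depend on
$n$, and $\Sigma$ may be singular. Let
$\Kol(Y,M)=\sup_x|\P(Y\le x)-\P(M\le x)|$, and write $Y\approx M$ when
$\Kol(Y,M)\to0$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
$M$ has a density bounded by $3\sqrt\ell$. Consequently, if $Y\approx M$ and
$Y'=Y\{1+o_p(\ell^{-1})\}+o_p(\ell^{-1/2})$, then $Y'\approx M$.
\end{lemma}

\begin{proof}
Let $\eta_j$ run through the distinct variables among $\pm G_1,\dots,\pm G_p$,
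and let $r_{jk}\le1$ be their correlations. Ties have probability zero, and the
residuals $\eta_k-r_{jk}\eta_j$ are independent of $\eta_j$. So $M$ has density
$\varphi H$, where $\varphi$ is the standard normal density and
\[
H(x)=\sum_j\P\{\eta_k-r_{jk}\eta_j\le(1-r_{jk})x\text{ for all }k\}\le2p.
\]
As $H$ is nondecreasing, $H(x)\int_x^\infty\varphi\le1$. The Mills bound
$\varphi(x)\le(1+x)\int_x^\infty\varphi$ then gives, for $x\ge0$,
\[
\varphi(x)H(x)\le\min\{1+x,\,2p\varphi(x)\}\le1+\sqrt{2\ell}\le3\sqrt\ell.
\]
For the second claim, a union bound gives $M=O_p(\sqrt\ell)$, so
$Y=O_p(\sqrt\ell)$ and $Y'-Y=o_p(\ell^{-1/2})$. For every $\eta>0$,
$\Kol(Y',M)\le\Kol(Y,M)+\P(\sqrt\ell\,|Y'-Y|>\eta)+3\eta$.
\end{proof}

\begin{lemma}[Comparison of maxima]\label{lem:clt}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $G'\sim\cN(0,\Sigma')$ and $\ell^2|\Sigma'-\Sigma|_\infty\to0$, then
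$|G'|_\infty\approx M$.
\item Let $x_t\in\R^p$ be centered and causal with long-run covariance $\Sigma$.
Put $\mu=\||x_0|_\infty\|_3$ and
$\Theta_m=\sum_{k\ge m}\||x_k-x_k^{(0)}|_\infty\|_3$. If there are integers
$m=m_n\ge1$ with
\begin{equation}\label{eq:cond}
\ell^2\Bigl(\Theta_0\Theta_m+\frac{m\Theta_0^2}{n}\Bigr)
+\frac{\ell^{7/2}m^2\mu^3}{\sqrt n}\to0,
\end{equation}
then $|n^{-1/2}\sum_{t=1}^nx_t|_\infty\approx M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing and interpolation.}
For $f:\R^p\to\R$, let
$[f]_k=\sup_v\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}f(v)|$. For
$\beta>0$, the function
$F(v)=\beta^{-1}\log\sum_j(e^{\beta v_j}+e^{-\beta v_j})$ satisfies
\begin{equation}\label{eq:soft}
|v|_\infty\le F(v)\le|v|_\infty+\ell/\beta,
\qquad[F]_k\lesssim\beta^{k-1}\quad(k=1,2,3).
\end{equation}
The second bound holds because the $k$th derivative of $F$ is $\beta^{k-1}$ times
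the $k$th cumulant tensor of a random signed coordinate vector.

Fix $\eta>0$ and a smooth $\theta_0:\R\to[0,1]$ that equals one on $(-\infty,1]$
and zero on $[2,\infty)$. Take $\delta=\eta/\sqrt\ell$, $\beta=\ell/\delta$, and
$f(v)=\theta_0((F(v)-x)/\delta)$. Then
$\mathbf 1\{|v|_\infty\le x\}\le f(v)\le\mathbf 1\{|v|_\infty\le x+2\delta\}$.
The chain rule gives, uniformly in $x$ and with constants depending on $\eta$,
\begin{equation}\label{eq:der}
[f]_1\lesssim\ell^{1/2},\qquad[f]_2\lesssim\ell^2,\qquad[f]_3\lesssim\ell^{7/2}.
\end{equation}
By Lemma~\ref{lem:anti}, any random vector $Y$ satisfies
$\Kol(|Y|_\infty,M)\le\sup_x|\E f(Y)-\E f(G)|+6\eta$. Since $\eta$ is arbitrary,
it suffices to compare expectations of $f$.

Take $G$ independent of everything else, and put
$H=\sqrt\tau\,Y+\sqrt{1-\tau}\,G$. Differentiating in $\tau$ and integrating by
parts in $G$ gives
\begin{equation}\label{eq:interp}
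\E f(Y)-\E f(G)=\frac12\int_0^1
\Bigl\{\tau^{-1/2}\E[Y^\top\nabla f(H)]
-\langle\Sigma,\E\nabla^2f(H)\rangle\Bigr\}\,d\tau,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For $Y=G'$, a
second integration by parts turns the integrand into
$\langle\Sigma'-\Sigma,\E\nabla^2f(H)\rangle$. This is
$O(\ell^2|\Sigma'-\Sigma|_\infty)$, which proves (a).

\medskip\noindent\textbf{Step 2: Finite memory.}
For (b), let $Y=\sum_{t=1}^nv_t$, where
\[
\sqrt n\,v_t=\E[x_t\mid\zeta_{t-m+1},\dots,\zeta_t]=\sum_{k<m}\cP_{t-k}x_t.
\]
Put $C_{jk}=\E[\cP_0x_j(\cP_0x_k)^\top]$. By \eqref{eq:proj}, orthogonality, and
stationarity,
\[
\Sigma=\sum_{j,k\ge0}C_{jk},\qquad
\Var Y=\sum_{0\le j,k<m}\Bigl(1-\frac{|j-k|}{n}\Bigr)_+C_{jk}.
\]
By Cauchy--Schwarz, $|C_{jk}|_\infty$ is at most the product of the $j$th and
$k$th terms of $\Theta_0$. Hence $1=|\Sigma|_\infty\le\Theta_0^2$ and
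\begin{equation}\label{eq:cov}
|\Var Y-\Sigma|_\infty\le2\Theta_0\Theta_m+m\Theta_0^2/n.
\end{equation}

Next, let $d_t$ be any martingale differences in $\R^p$, and expand
$F(\sum_td_t)$ to second order, one increment at a time. The linear terms have
mean zero, so \eqref{eq:soft} gives
$\E|\sum_td_t|_\infty\le\ell/\beta+C\beta\sum_t\E|d_t|_\infty^2$ for every
$\beta>0$. Optimizing $\beta$ yields
$\E|\sum_td_t|_\infty\lesssim(\ell\sum_t\E|d_t|_\infty^2)^{1/2}$. Apply this to
$d_t=\cP_{t-k}x_t$ for each $k\ge m$ to obtain
\[
\E\Bigl|n^{-1/2}\sum_{t=1}^nx_t-Y\Bigr|_\infty\lesssim\sqrt\ell\,\Theta_m.
\]
Replacing the normalized sum by $Y$ therefore changes $\E f$ by
$O(\ell\Theta_m)$. This tends to zero by \eqref{eq:cond}, since $\Theta_0\ge1$.

\medskip\noindent\textbf{Step 3: Taylor expansion.}
Let $v_t'$ and $v_t''$ be the sums of those $v_r$, $1\le r\le n$, with $|r-t|<m$
and $|r-t|<2m$, respectively. The vector $H-\sqrt\tau\,v_t'$ is independent of
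the centered vector $v_t$, so
\[
\tau^{-1/2}\E[v_t^\top\nabla f(H)]
=\int_0^1\E\bigl[v_t^\top\nabla^2f(H-s\sqrt\tau\,v_t')\,v_t'\bigr]\,ds.
\]
Move the argument of the Hessian to $H-\sqrt\tau\,v_t''$. This vector is
independent of $(v_t,v_t')$, so the expectation factors. Then move the argument
to $H$. The result is $\langle\E[v_tv_t'^\top],\E\nabla^2f(H)\rangle$, and by
H\"older's inequality the two moves cost at most
\[
[f]_3\Bigl\{\E\bigl[|v_t|_\infty|v_t'|_\infty(|v_t'|_\infty+|v_t''|_\infty)\bigr]
+\E\bigl[|v_t|_\infty|v_t'|_\infty\bigr]\E|v_t''|_\infty\Bigr\}
\lesssim[f]_3\frac{m^2\mu^3}{n^{3/2}}.
\]
Sum over $t$ and use $\sum_t\E[v_tv_t'^\top]=\Var Y$. Then \eqref{eq:interp}
gives
\[
|\E f(Y)-\E f(G)|\lesssim[f]_2|\Var Y-\Sigma|_\infty+[f]_3\,m^2\mu^3/\sqrt n,
\]
which tends to zero by \eqref{eq:cond}, \eqref{eq:der}, and \eqref{eq:cov}.
\end{proof}

\section{Proofs}\label{app:proofs}

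The two subsections are independent of each other. Theorem~\ref{thm:unif} uses
only Appendix~\ref{app:tech}.

\subsection{Proof of Theorem \ref{thm:point}}

\begin{lemma}[Covariance estimation]\label{lem:hac}
Under Assumption~\ref{ass}, \textup{(P1)}, and \textup{(P3)},
$\|\widehat V-V\|=o_p(\chi)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lin} gives $\|\widehat B-A_{11}^{-1}\|\to_p0$, so it suffices to
show $\|\widehat\Omega-\Omega\|=o_p(\chi)$. For vectors $e_1,\dots,e_n$, extended
by zero to other dates, let
\[
\cH(e)=\frac1n\sum_{t,r}w_{t-r}e_te_r^\top
=\frac1{n(L+1)}\sum_{k\in\mathbb Z}
\Bigl(\sum_{t=k}^{k+L}e_t\Bigr)\Bigl(\sum_{t=k}^{k+L}e_t\Bigr)^\top.
\]
Thus $\widehat\Omega=\cH(\widehat s)$. The second form and Cauchy--Schwarz give
\begin{equation}\label{eq:psd}
\begin{gathered}
\|\cH(e)\|\le\frac{L+1}{n}\sum_t|e_t|^2,\\
\|\cH(s+e)-\cH(s)\|\le2\sqrt{\|\cH(s)\|\,\|\cH(e)\|}+\|\cH(e)\|.
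\end{gathered}
\end{equation}

\noindent\textbf{Step 1: Population scores.}
We have $\E\cH(s)=\sum_kw_k(1-|k|/n)_+\Gamma(k)$. Each weight lies in $[0,1]$ and
tends to one, so the tail condition in (P3) gives $\|\E\cH(s)-\Omega\|=o(\chi)$.

After a shift of time, each entry of $n\cH(s)/\chi$ has the form
$\Xi=\sum_{t,r=1}^nw_{t-r}x_ty_r$, where $x_t$ and $y_t$ are coordinates of
$s_{t-h}/\sqrt\chi$. By (P1), $\|x_t-x_t^{(i)}\|_4$ and $\|y_t-y_t^{(i)}\|_4$ are
at most $\delta_{t-i}$, where $\delta_k=C\min(1,L_J\rho^k)\mathbf 1\{k\ge0\}$ and
$\sum_k\delta_k\lesssim d_J$. In the identity
\[
\Xi-\Xi^{(i)}=\sum_t(x_t-x_t^{(i)})\sum_rw_{t-r}y_r
+\sum_r(y_r-y_r^{(i)})\sum_tw_{t-r}x_t^{(i)},
\]
each inner sum has $L^4$ norm $O(\sqrt L\,d_J)$ by \eqref{eq:moment}. Hence
\[
\Var\Xi=\sum_i\|\cP_i\Xi\|_2^2
\lesssim Ld_J^2\sum_i\Bigl(\sum_{t=1}^n\delta_{t-i}\Bigr)^2\lesssim nLd_J^4.
\]
Summing over the $J^2$ entries gives
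$\E\|\cH(s)-\E\cH(s)\|^2\lesssim\chi^2J^2d_J^4L/n=o(\chi^2)$. So
$\|\cH(s)-\Omega\|=o_p(\chi)$.

\medskip\noindent\textbf{Step 2: Estimated scores.}
The difference $e_t=\widehat s_t-s_t$ equals
\[
e_t=-\widehat\Pi q_t+N^{-1/2}(I,-\widehat\Pi)D_t^\top
\{X_tR_t-D_t(\widehat\theta-\theta)\}.
\]
With $\lambda_t=X_t^2+\|D_t\|^2/N$, it follows that
\[
|e_t|\lesssim\|\widehat\Pi\|\,|q_t|
+(1+\|\widehat\Pi\|)\sqrt N\,\lambda_t\,(J^{-\kappa}+|\widehat\theta-\theta|).
\]
Given the past aggregate innovations, $S_t$ averages $N$ independent matrices
with Frobenius norms $O(J)$ and with means bounded in operator norm. Therefore
$\E\|S_t\|^2\lesssim1+J^2/N\lesssim J$. Since
$\lambda_t\le X_t^2(1+\|S_t\|)+N^{-1}\sum_i|W_{i,t-1}|^2$,
Assumption~\ref{ass}(i) gives $\E\lambda_t^2\lesssim J$. Moreover
$\E|q_t|^2\lesssim\chi$. Lemma~\ref{lem:lin} and (P3) give
$J^{-\kappa}+|\widehat\theta-\theta|=O_p(\sqrt{J\chi/(NT)})$ and
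$\|\widehat\Pi\|^2=O_p(J/T)$. Hence $n^{-1}\sum_t|e_t|^2=O_p(J^2\chi/T)$. By
\eqref{eq:psd}, $\|\cH(e)\|=O_p(\chi J^2L/T)=o_p(\chi)$, and then
$\|\widehat\Omega-\cH(s)\|=o_p(\chi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The rate is in Lemma~\ref{lem:lin}. Consider the scalar process
$x_t=\psi(z)^\top s_{t-h}$, which has long-run variance
$|\Omega^{1/2}\psi(z)|^2=1$. By (P3), $|\psi(z)|\lesssim\chi^{-1/2}$, so (P1)
gives $\mu\lesssim1$ and
$\|x_k-x_k^{(0)}\|_3\lesssim\min(1,\sqrt J\,L_J\rho^k)$. Take
$m=\lceil C(d_J+\log n)\rceil$ with $C$ large. Then $\Theta_m\lesssim1/n$ and
$\Theta_0\lesssim m$, and (P3) gives $m^4/n\to0$. Thus \eqref{eq:cond} holds with
$p=\ell=1$.

Identity \eqref{eq:interp} and Steps 2 and 3 of Lemma~\ref{lem:clt} use nothing
about $f$ except \eqref{eq:der}. Taking $f(v)=\cos(\omega v)$ and
$f(v)=\sin(\omega v)$ for fixed $\omega$ gives convergence of characteristic
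functions. By stationarity, $\psi(z)^\top U\Rightarrow\cN(0,1)$. By
\eqref{eq:lin} and (P2), $\mathbb T(z)$ has the same limit. Finally,
Lemma~\ref{lem:hac} and (P3) give
$|\widehat\sigma^2(z)/\sigma^2(z)-1|\le\|\widehat V-V\|/(c\chi)\to_p0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

\begin{proof}
The rate follows from Lemma~\ref{lem:lin} and
$|\widehat g(z)-g(z)|\lesssim\sqrt J\,|\widehat b-b|+J^{-\kappa}$.

For $v\in\R^J$ and $\cZ'\subseteq\cZ$, write
$|v|_{\cZ'}=\sup_{z\in\cZ'}|\psi(z)^\top v|$. Let
$M=|\Omega^{1/2}\cN_J|_{\cZ_T}$, the largest absolute value among $K_T$ jointly
Gaussian variables of unit variance. For any $\varepsilon_T$-net $\cZ'$ and any
random vector with $|v|=O_p(\sqrt{J\chi})$, Cauchy--Schwarz and (U3) give
\begin{equation}\label{eq:net}
0\le|v|_{\cZ}-|v|_{\cZ'}\le L_\psi\varepsilon_T|v|=o_p(\ell^{-1/2}).
\end{equation}

\noindent\textbf{Step 1: The statistic.}
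Apply Lemma~\ref{lem:clt}(b) to $x_t=(\psi(z)^\top s_{t-h})_{z\in\cZ_T}$ with
$m=\lceil n^{1/5}\rceil$. By \eqref{eq:proj} and (U2),
$\mu\le\Theta_0\le\Lambda$ and $\Theta_m\le\Lambda n^{-a/5}$. The left side of
\eqref{eq:cond} is therefore at most a constant times
\[
\ell^2\Lambda^2(n^{-a/5}+n^{-4/5})+\ell^{7/2}\Lambda^3n^{-1/10}\to0.
\]
By stationarity, $|U|_{\cZ_T}\approx M$. Assumption~\ref{ass}(ii) and (U1) give
$\sigma(z)\gtrsim|\phi(z)|\ge c$. So \eqref{eq:lin} and (U3) give
$\sup_z|\mathbb T(z)-\psi(z)^\top U|=o_p(\ell^{-1/2})$. Both $U$ and
$\Omega^{1/2}\cN_J$ satisfy \eqref{eq:net}, and Lemma~\ref{lem:anti} yields
\[
\sup_{z\in\cZ}|\mathbb T(z)|\approx M,\qquad|\Omega^{1/2}\cN_J|_{\cZ}\approx M.
\]
This proves \eqref{eq:GA}.

\medskip\noindent\textbf{Step 2: The simulated maximum.}
By (U4), there is a deterministic $\Delta=o(\ell^{-2})$ that bounds the supremum
in (U4) on an event $\mathcal E$ with $\P(\mathcal E)\to1$. On this event,
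\begin{equation}\label{eq:ratio}
\sup_{z\in\cZ}|\widehat\sigma^2(z)/\sigma^2(z)-1|\le\Delta.
\end{equation}
Condition on data in $\mathcal E$; all bounds in this step are uniform over such
data. Put $U^*=A_{11}\widehat V^{1/2}\cN_J$. The covariance kernel of
$\psi(z)^\top U^*$ is within $\Delta$ of that of $\psi(z)^\top\Omega^{1/2}\cN_J$,
so Lemma~\ref{lem:clt}(a) gives $|U^*|_{\cZ_T}\approx M$.

To change the grid we need a bound on $|U^*|$. Integrating
$\widehat\sigma^2\le(1+\Delta)\sigma^2$ against the average distribution of the
states gives $\tr(\widehat VQ)\le(1+\Delta)\tr(VQ)\lesssim J\chi$. The matrix
$\widehat V$ is positive semidefinite and $\lambda_{\min}(Q)\ge c$, so
$\tr\widehat V\lesssim J\chi$. Hence $|U^*|=O_p(\sqrt{J\chi})$, and
\eqref{eq:net} applies to $U^*$ on both $\cZ_T$ and $\cZ_G$. By \eqref{eq:ratio},
$M^*=|U^*|_{\cZ_G}\{1+O(\Delta)\}$. Lemma~\ref{lem:anti} now gives
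$M^*\approx M$.

\medskip\noindent\textbf{Step 3: Coverage.}
The band covers $g$ exactly when
$\widehat M=\sup_z|\mathbb T(z)|\,\sigma(z)/\widehat\sigma(z)$ is at most
$\widehat c$. Step~1, \eqref{eq:ratio}, and Lemma~\ref{lem:anti} give
$\widehat M\approx M$. Fix a small $\eta>0$. Since $M$ has a density, there are
numbers $c_\pm$ with $\P(M\le c_\pm)=1-\alpha\pm\eta$. By Step~2,
$c_-\le\widehat c\le c_+$ with probability tending to one. The same holds for an
empirical quantile, by Chebyshev's inequality applied to the fractions of draws
not exceeding $c_\pm$. Therefore
\[
1-\alpha-\eta-o(1)\le\P(\widehat M\le\widehat c)\le1-\alpha+\eta+o(1),
\]
and letting $\eta\downarrow0$ completes the proof.
\end{proof}

\end{document}
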